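# A Short Convergence Proof for Online Low-rank and Structured Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Low-rank and Structured Sparse Decomposition (O-LSD) was introduced by Zhang, Jia, Hu and Chanussot to detect moving objects in satellite videos. Its convergence theorem states that the surrogate, empirical and expected costs converge almost surely to a common limit. We give a short proof. The expected cost plus a multiple of the trace of an inverse accumulation matrix is a supermartingale, and one chain of inequalities then handles the other two costs. The proof needs neither bounded iterates nor uniformly strongly convex surrogates, and it avoids Donsker's and Danskin's theorems. We also show that two intermediate claims of the original analysis are false: the basis need not stay bounded, and its increments need not be $O(1/t)$. The sharp rate is $O(\sqrt{\log t}/t)$.

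## I. Introduction

Moving objects in a video can be found by splitting each frame into a low-dimensional background and a sparse foreground. Online methods do this one frame at a time and update a basis of the background after each split. Online Robust PCA (OR-PCA) [2] uses a pixel-wise penalty on the foreground. Zhang, Jia, Hu and Chanussot [1] replaced it by a structured penalty and obtained O-LSD. Their main theoretical result is that O-LSD converges almost surely.

The standard proof for such methods comes from online dictionary learning [3], was generalized in [4], and is followed in [1]. It has three stages. A Donsker bound on a compact set of bases shows that the surrogate cost is a quasi-martingale. Uniform strong convexity then gives increments of size $O(1/t)$. Finally, a lemma on positive series uses this rate to close the gap between the surrogate and empirical costs.

Related analyses have similar requirements. In [5] the feasible set is bounded and the surrogates are uniformly strongly convex. In [6] the iterates are assumed to lie in a compact set. In [7] strong convexity is relaxed by adding a proximal term or a trust region to the algorithm. O-LSD has no constraint on its basis and no such safeguard. Compactness and curvature are asserted in [1], but they can fail, as Section III shows. Table I summarizes the comparison.

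**Table I. Comparison of convergence analyses**

| Analysis | Bounded basis | Uniform strong convexity |
|---|---|---|
| Stochastic majorization-minimization [3]–[5] | Imposed | Assumed |
| O-LSD [1] | Asserted | Asserted |
| This paper | Not used | Not used |

We reverse the usual order and treat the expected cost first. Its convergence follows from one supermartingale inequality. The other two costs are then squeezed between two sequences with the same limit.

The ingredients have earlier sources. Recursive least squares updates are standard in subspace tracking and dictionary learning [6], [8], [9]. The expected cost serves as a Lyapunov function for online EM and related schemes [10], [11]. Replacing an adaptive step size by its predecessor and telescoping the error is a device from the analysis of AdaGrad; see [12]. Uniform laws of large numbers for equicontinuous classes are classical [13], and the two elementary bounds on the surrogate that we use appear in [3]. What we add is their combination into a proof that needs no bound on the basis.

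This paper makes three contributions:

1. We give a short proof of the almost sure convergence of O-LSD, namely Theorems II.2, II.4 and II.5 of [1]. It works for any norm as the foreground penalty, so it also covers OR-PCA.
2. We disprove the $O(1/t)$ bound on the increments [1, Thm. II.3], which is used there as a step toward convergence.
3. We replace that bound by the sharp rate $O(\sqrt{\log t}/t)$.

Section II describes the algorithm and states the results. Section III presents the counterexample, and Section IV concludes. The convergence proof consists of Appendices A, B and C-1. The rest of Appendix C concerns only the increments.

## II. Method and Analysis

### A. Matrix Factorization Model

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product for vectors, and the Frobenius ones for matrices. Fix $\lambda>0$ and a norm $\Omega$ on $\mathbb R^p$. In [1], $\lambda=\lambda_1$ and $\Omega(s)=\lambda_2\sum_{g\in\mathcal G}\|s_{|g}\|_\infty$, where the groups in $\mathcal G$ cover the $p$ pixels.

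For a frame $d\in\mathbb R^p$, a basis $L\in\mathbb R^{p\times k}$, coefficients $r\in\mathbb R^k$ and a foreground $s\in\mathbb R^p$, put

$$
\hat\ell(d,L,r,s)=\tfrac12\|d-Lr-s\|^2+\tfrac\lambda2\|r\|^2+\Omega(s),
\qquad
\ell(d,L)=\min_{r,s}\hat\ell(d,L,r,s).
$$

The quadratic form $\|Lr+s\|^2+\lambda\|r\|^2$ is positive definite in $(r,s)$. Hence the minimizer exists and is unique. Being unique and locally bounded, it is continuous in $(d,L)$. We call $e=d-Lr-s$, evaluated at the minimizer, the *residual*.

### B. Online LSD

Fix any initial basis $L_0$. A random $L_0$ independent of the frames is covered by conditioning. At each time $t\ge1$, O-LSD performs two steps.

*Foreground and background separation.* Let $(r_t,s_t)$ minimize $\hat\ell(d_t,L_{t-1},\cdot,\cdot)$, and let $e_t$ be the residual.

*Subspace basis update.* Let $L_t$ minimize the surrogate

$$
g_t(L)=\frac1t\sum_{i=1}^t\hat\ell(d_i,L,r_i,s_i)+\frac{\lambda}{2t}\|L\|^2 .
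$$

Explicitly,

$$
L_t=B_tP_t,\qquad B_t=\sum_{i=1}^t(d_i-s_i)r_i^T,\qquad P_t=\Big(\lambda I+\sum_{i=1}^t r_ir_i^T\Big)^{-1}. \tag{1}
$$

As in the proofs of [1], both minimizations are exact. A remark in Appendix C-1 treats inexact basis updates.

### C. Convergence Analysis

**Assumption 1.** The frames $d_t$ are independent with a common law $\mu$, and $\|d_t\|\le D$.

The empirical and expected costs are

$$
f_t(L)=\frac1t\sum_{i=1}^t\ell(d_i,L)+\frac{\lambda}{2t}\|L\|^2,
\qquad
f(L)=\mathbb E_{d\sim\mu}\,\ell(d,L).
$$

The common law is implicit in [1], where it is used in the definition of $f$ and in the proofs. It cannot be dropped. Deterministic frames are independent, and $d_1=0$ forces $L_t=0$ for all $t\ge1$. Then $g_t(L_t)=t^{-1}\sum_{i\le t}\ell(d_i,0)$ oscillates if sufficiently long runs of the zero frame and of a fixed nonzero frame alternate.

**Theorem 1.** *Under Assumption 1, the sequences $g_t(L_t)$, $f_t(L_t)$ and $f(L_t)$ converge almost surely to the same finite limit $f_\infty$. In particular, $g_t(L_t)-f_t(L_t)\to0$ and $g_t(L_t)-f(L_t)\to0$ almost surely.*

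The proof shows that $f(L_t)+(2D^4/\lambda)\operatorname{Tr}P_t$ is a supermartingale, and then that

$$
f(L_t)-o(1)\le f_t(L_t)\le g_t(L_t)\le\frac1t\sum_{i=1}^t f(L_{i-1})+o(1).
$$

The next result describes the basis itself. It is not needed for Theorem 1.

**Theorem 2.** *Under Assumption 1, $\operatorname{rank}L_t\le1$ for all $t\ge1$. Almost surely, either $L_t$ is eventually constant, or*

$$
\|L_t\|^2\sim2\lambda\log t
\qquad\text{and}\qquad
\|L_t-L_{t-1}\|=O\big(\sqrt{\log t}/t\big).
$$

*The implied constant may depend on the sample path.*

All proofs are given in the appendices.

## III. A Counterexample

The rate in Theorem 2 is attained for every $\lambda$, $\Omega$ and $k$.

**Theorem 3.** *Let $p\ge2$ and $L_0\ne0$. Choose $D>0$ with $D\|s\|\le\Omega(s)$ for all $s$, and let $\mu$ be uniform on the sphere of radius $D$. Then, almost surely, $\|L_t\|\to\infty$ and*

$$
\limsup_{t\to\infty}\frac{t\,\|L_t-L_{t-1}\|}{\sqrt{\log t}}\ge\sqrt{\lambda/2}.
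$$

For the penalty of [1], one may take $D=\lambda_2/\sqrt p$. The example satisfies Assumption 1 and contradicts both Proposition B.1(3) and Theorem II.3 of [1].

The two errors are related. The boundedness argument in [1] writes $L_t=(B_t/t)(tP_t)$, but bounds only the inverse of $tP_t$. The increment argument omits the factor $1/t$ from the Hessian of $g_t$, so the curvature supplied by the regularizer is $\lambda/t$ rather than $\lambda$.

## IV. Conclusion

The almost sure convergence of O-LSD follows from one supermartingale and two laws of large numbers. The costs converge even when the basis diverges, and the $O(1/t)$ rate survives for the relative increments $\|L_t-L_{t-1}\|/\|L_t\|$. Theorems 2 and 3 concern the exact update (1). They make no claim about implementations that only approximate it, or about the experiments in [1].

## Appendix A. Technical Lemmas

We use two textbook facts [14].

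**Lemma A.1 (Doob).** *A supermartingale that is bounded in $L^1$ converges almost surely to a finite limit.*

**Lemma A.2.** *If $\xi_1,\xi_2,\dots$ are uniformly bounded martingale differences, then $\sum_{i\le t}\xi_i=o(t^{2/3})$ almost surely.*

*Proof.* The martingale $\sum_{i\le t}i^{-2/3}\xi_i$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma gives the claim. ∎

## Appendix B. Propositions

Assumption 1 is in force from now on, and $\mathcal F_t=\sigma(d_1,\dots,d_t)$.

**Proposition B.1.** *Let $\|d\|,\|d'\|\le D$, and let $L,\Delta\in\mathbb R^{p\times k}$. If $(r,s)$ is the minimizer at $(d,L)$ and $e$ is its residual, then*

$$
\|e\|^2+\lambda\|r\|^2+2\Omega(s)=2\ell(d,L)\le D^2, \tag{2}
$$

$$
\ell(d,L+\Delta)\le\ell(d,L)-\langle er^T,\Delta\rangle+\frac{D^2}{2\lambda}\|\Delta\|^2, \tag{3}
$$

$$
|\ell(d',L)-\ell(d,L)|\le2D\|d'-d\|. \tag{4}
$$

*Proof.* Comparing $(r,s)$ with $(0,0)$ gives (2). Using $(r,s)$ as a trial point at $(d',L+\Delta)$ gives

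$$
\ell(d',L+\Delta)\le\ell(d,L)+\langle e,h\rangle+\tfrac12\|h\|^2,\qquad h=d'-d-\Delta r .
$$

Taking $d'=d$ and using (2) gives (3). Taking $\Delta=0$ and using $\|e\|\le D$ and $\|h\|\le2D$ gives one side of (4). The other follows by symmetry. ∎

**Proposition B.2.** *Almost surely,*

$$
\varepsilon_t:=\sup_{L\in\mathbb R^{p\times k}}\Big|\frac1t\sum_{i=1}^t\ell(d_i,L)-f(L)\Big|\longrightarrow0 .
$$

*Proof.* Partition the ball $\{\|d\|\le D\}$ into finitely many Borel cells $C_j$ of diameter at most $\delta$. Round each frame to a fixed point of its cell. By (4), this changes $\ell(d,L)$ by at most $2D\delta$, whatever $L$ is. Since $0\le\ell\le D^2/2$,

$$
\varepsilon_t\le4D\delta+\frac{D^2}2\sum_j\Big|\frac{\#\{i\le t:d_i\in C_j\}}t-\mu(C_j)\Big|. \tag{5}
$$

The finite sum tends to zero by the strong law of large numbers. Now let $\delta\to0$ along a sequence. ∎

**Proposition B.3.** *The sequence $f(L_t)$ converges almost surely.*

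*Proof.* Put $G_t=e_tr_t^T$ and $\Delta_t=L_t-L_{t-1}$. For $t\ge2$, (1) gives

$$
\Delta_tP_t^{-1}=B_t-B_{t-1}-L_{t-1}r_tr_t^T=G_t .
$$

By the Sherman–Morrison formula,

$$
Q_t:=P_{t-1}-P_t=(1+r_t^TP_{t-1}r_t)\,(P_tr_t)(P_tr_t)^T .
$$

Thus $\tau_t:=\operatorname{Tr}Q_t=\|Q_t\|\ge\|P_tr_t\|^2$, and

$$
\Delta_t=G_tP_t=G_tP_{t-1}-G_tQ_t,\qquad\|\Delta_t\|^2\le D^2\tau_t . \tag{6}
$$

Let $H_t$ be the mean of $er^T$ over $d\sim\mu$ at the basis $L_{t-1}$, so that $H_t=\mathbb E[G_t\mid\mathcal F_{t-1}]$. By (2), both $\|G_t\|^2$ and $\|H_t\|^2$ are at most $K:=D^4/\lambda$.

Average (3) over $d\sim\mu$ at $L=L_{t-1}$. The resulting inequality holds for every $\Delta$, so we may insert $\Delta_t$. By (6),

$$
\begin{aligned}
f(L_t)-f(L_{t-1})&\le-\langle H_t,G_tP_{t-1}\rangle+\langle H_t,G_tQ_t\rangle+\tfrac12K\tau_t\\
&\le-\langle H_t,G_tP_{t-1}\rangle+2K\tau_t .
\end{aligned} \tag{7}
$$

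Given $\mathcal F_{t-1}$, the last inner product has mean $\operatorname{Tr}(H_tP_{t-1}H_t^T)\ge0$. Since $\tau_t=\operatorname{Tr}P_{t-1}-\operatorname{Tr}P_t$, the process

$$
f(L_t)+2K\operatorname{Tr}P_t,\qquad t\ge1,
$$

is a bounded supermartingale. It converges by Lemma A.1. The sequence $\operatorname{Tr}P_t$ is positive and nonincreasing, so $f(L_t)$ converges too. ∎

## Appendix C. Proof Details

### 1. Proof of Theorem 1

Let $f_\infty=\lim f(L_t)$, which exists by Proposition B.3. Since $L_t$ minimizes $g_t$,

$$
t\,g_t(L_t)\le t\,g_t(L_{t-1})=(t-1)\,g_{t-1}(L_{t-1})+\ell(d_t,L_{t-1}), \tag{8}
$$

where for $t=1$ the first term on the right means $\frac\lambda2\|L_0\|^2$. Summing (8), and using $\ell\le\hat\ell$ and the definition of $\varepsilon_t$, we obtain

$$
f(L_t)-\varepsilon_t\le f_t(L_t)\le g_t(L_t)\le\frac1t\sum_{i=1}^t\ell(d_i,L_{i-1})+\frac\lambda{2t}\|L_0\|^2 . \tag{9}
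$$

The left side tends to $f_\infty$ by Proposition B.2. The variables $\ell(d_i,L_{i-1})-f(L_{i-1})$ are bounded martingale differences. By Lemma A.2, the right side equals $t^{-1}\sum_{i\le t}f(L_{i-1})+o(1)$, which also tends to $f_\infty$. ∎

**Remark (inexact updates).** The convergence of $g_t(L_t)$ holds for any adapted update with $g_t(L_t)\le g_t(L_{t-1})$, such as one sweep of column-wise minimization. This follows from the argument of [3], with (5) in place of Donsker's theorem.

Indeed, (8) and (9) remain valid and give

$$
\mathbb E[g_{t+1}(L_{t+1})\mid\mathcal F_t]\le g_t(L_t)+\frac{\varepsilon_t}{t+1}.
$$

Using $O(\delta^{-p})$ cells in (5) gives $\mathbb E\varepsilon_t=O(\delta+\delta^{-p}t^{-1/2})$. The choice $\delta=t^{-1/(2p+2)}$ shows that $\sum_t\mathbb E\varepsilon_t/(t+1)<\infty$. Lemma A.1 therefore applies to $g_t(L_t)-\sum_{i<t}\varepsilon_i/(i+1)$, and the subtracted series converges almost surely.

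### 2. Proof of Theorem 2

We work on a sample path outside a null set. The letters $c$ and $C$ denote positive constants that may depend on the path.

*Step 1: reduction to rank one.* Choose a unit vector $v$ with $r_1\in\mathbb Rv$. Optimality in $r$ gives $\lambda r_t=L_{t-1}^Te_t$. By (1) and induction, $r_t=\rho_tv$ and $L_t=x_tv^T$ for all $t\ge1$, with $\rho_t\in\mathbb R$ and $x_t\in\mathbb R^p$. This proves the rank assertion.

Put $m_t=\lambda+\sum_{i\le t}\rho_i^2$, which is $O(t)$ by (2). Then $P_tv=v/m_t$ and $\tau_t=1/m_{t-1}-1/m_t$, so $\sum_t\tau_t\le1/\lambda$. For $t\ge2$,

$$
x_t-x_{t-1}=\frac{\rho_te_t}{m_t},\qquad\langle x_{t-1},e_t\rangle=\lambda\rho_t,\qquad
\|x_t\|^2-\|x_{t-1}\|^2=\frac{2\lambda\rho_t^2}{m_t}+\|\Delta_t\|^2 . \tag{10}
$$

We have $0\le\log(m_t/m_{t-1})-\rho_t^2/m_t\le\rho_t^2\tau_t$, and $\sum_t\|\Delta_t\|^2<\infty$ by (6). Summing the last identity in (10) gives

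$$
\|x_t\|^2=2\lambda\log m_t+O(1)=O(\log t). \tag{11}
$$

Since $g_t$ is quadratic with minimizer $L_t$,

$$
\tfrac12m_t\|x_t\|^2=t\,g_t(0)-t\,g_t(L_t)\ge\sum_{i=1}^t\big(f(0)-f(L_{i-1})\big)-o(t^{2/3}). \tag{12}
$$

The inequality uses $g_t(0)\ge f_t(0)$, the upper bound in (9), and Lemma A.2.

*Step 2: a lower bound on $f(0)-f(L_t)$.* Let $\psi(d)$ be the residual at the basis $0$, and put $\Sigma=\mathbb E[\psi(d)\psi(d)^T]$. Almost surely, every $\psi_t:=\psi(d_t)$ lies in the range of $\Sigma$. Let $y_t$ be the orthogonal projection of $x_t$ onto that range.

Fix $t\ge2$ and put $w=\psi_t-e_t$. Optimality in $s$ gives $e_t\in\partial\Omega(s_t)$ and $\psi_t\in\partial\Omega(d_t-\psi_t)$. Since $(d_t-\psi_t)-s_t=\rho_tx_{t-1}-w$, monotonicity of $\partial\Omega$ yields $\rho_t\langle x_{t-1},w\rangle\ge\|w\|^2$. By (10),

$$
\rho_t\langle y_{t-1},\psi_t\rangle=\rho_t\langle x_{t-1},\psi_t\rangle\ge\lambda\rho_t^2+\|w\|^2 .
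$$

Therefore

$$
\rho_t\langle y_{t-1},e_t\rangle\ge\lambda\rho_t^2+\|w\|^2-|\rho_t|\,\|y_{t-1}\|\,\|w\|\ge\big(\lambda-\tfrac14\|y_{t-1}\|^2\big)\rho_t^2 . \tag{13}
$$

If $y_{t-1}=0$ for some $t\ge2$, then (13) forces $\rho_t=0$, and by induction the basis never changes again. Suppose from now on that this does not happen.

By (10) and (13), $\|y_t\|\ge\|y_{t-1}\|$ whenever $\|y_{t-1}\|\le2\sqrt\lambda$. Since $\|y_t-y_{t-1}\|\le\|\Delta_t\|\to0$, it follows that $\inf_t\|y_t\|>0$. Hence $x_t^T\Sigma x_t\ge c$.

Now use the trial point $(\rho v,\,d-\psi(d))$ in $\ell(d,L_t)$, minimize over $\rho$, and average over $d$. With (11), this gives, for large $t$,

$$
f(0)-f(L_t)\ge\frac{x_t^T\Sigma x_t}{2(\lambda+\|x_t\|^2)}\ge\frac c{\log t}. \tag{14}
$$

Then (11) and (12) give $m_t\ge ct/\log^2t$ for large $t$. Thus $\log m_t\sim\log t$, and (11) yields $\|L_t\|^2\sim2\lambda\log t$.

*Step 3: the limit satisfies $f_\infty<f(0)$.* The variables $\zeta_t=\langle H_t,G_t-H_t\rangle$ are bounded martingale differences. Since $G_tP_{t-1}=G_t/m_{t-1}$, (7) implies

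$$
f(L_t)-f(L_{t-1})\le-\zeta_t/m_{t-1}+2K\tau_t .
$$

Sum over $n<t\le2n$. The weights $1/m_{t-1}$ are nonincreasing, and $\sum_{t>n}\tau_t\le1/m_n$. Summation by parts and Lemma A.2 give, for large $n$,

$$
f(L_{2n})-f(L_n)\le Cn^{2/3}/m_n\le Cn^{-1/4}.
$$

Adding these bounds for $n,2n,4n,\dots$ and using (14), we get

$$
f_\infty\le f(0)-c/\log n+Cn^{-1/4}<f(0)
$$

for large $n$.

*Step 4: the increments.* By Step 3 and (12), $m_t\|x_t\|^2\ge ct$ for large $t$. Also, $|\rho_t|\,\|x_{t-1}\|=\|d_t-s_t-e_t\|$ is bounded, by (2) and because $\Omega$ is a norm. Hence

$$
\|\Delta_t\|=\frac{|\rho_t|\,\|e_t\|}{m_t}\le\frac{C\|x_t\|^2}{t\,\|x_{t-1}\|}=O\big(\sqrt{\log t}/t\big).\qquad∎
$$

### 3. Proof of Theorem 3

Minimize $\hat\ell$ over $r$ with $s=0$. The resulting residual satisfies $\|e\|\le D$, so $\langle e,s\rangle\le\Omega(s)$ for all $s$. Thus $e\in\partial\Omega(0)$, and this point is the joint minimizer. Hence $s_t=0$ for all $t$.

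Almost surely $r_1=(L_0^TL_0+\lambda I)^{-1}L_0^Td_1\ne0$, so $x_1\ne0$. By (10), $x_t\neq0$ for all $t\ge1$.

For $t\ge2$, let $\theta_t\in[0,\pi]$ be the angle between $d_t$ and $x_{t-1}$. By rotation invariance, these angles are independent and identically distributed, with a positive density on $(0,\pi)$. Moreover,

$$
\rho_t=\frac{D\|x_{t-1}\|\cos\theta_t}{\lambda+\|x_{t-1}\|^2},\qquad\|e_t\|\ge D\sin\theta_t .
$$

The increments are therefore almost surely nonzero, and Theorem 2 gives $\|x_t\|^2\sim2\lambda\log t$.

The terms $\frac\lambda2\|r_i\|^2$ cancel in the identity in (12), so $m_t\|x_t\|^2\le\sum_{i\le t}\|d_i\|^2=tD^2$. Consequently,

$$
t\|\Delta_t\|=\frac{t\,|\rho_t|\,\|e_t\|}{m_t}\ge\frac{\|x_t\|^2\,\|x_{t-1}\|}{\lambda+\|x_{t-1}\|^2}\,|\sin\theta_t\cos\theta_t| .
$$

The last fraction is asymptotic to $\sqrt{2\lambda\log t}$, and $\limsup_t|\sin\theta_t\cos\theta_t|=1/2$ almost surely. ∎
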